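# The `tree` Constraint without Dominator Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fages and Lorca proved that generalized arc-consistency for the `tree` constraint can be enforced in $O(n+m)$ time on a digraph with $n$ nodes and $m$ arcs. Their proof calls a linear-time dominator algorithm. We prove the same bound, on the standard word RAM, without building a dominator tree. Infeasible arcs are found by a depth-first search that tests the arcs entering a node just before contracting the circuits through that node. The proof covers mandatory arcs and an arbitrary domain for the number of trees. It includes the one data structure it needs, and assumes only basic graph search and the linear-time computation of strongly connected components.

## 1 Introduction

Many global constraints are filtered by graph algorithms. One of them is the `tree` constraint of Beldiceanu, Flener and Lorca [3], which asks for a partition of a digraph into $L$ node-disjoint anti-arborescences. Its first complete filtering algorithm took $O(nm)$ time. Fages and Lorca [6] lowered this to $O(n+m)$ by expressing infeasible arcs in terms of dominators. Their reduction is short, but it leaves the difficult step to a linear-time construction of the dominator tree.

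That tree holds more information than the filtering needs. For each arc $(u,v)$ of a flow graph, there is only one question to answer: can $u$ be reached without visiting $v$? Contracting strongly connected sets that avoid $v$ does not change the answer. We therefore schedule the contractions so that the arcs entering $v$ are tested before $v$ is contracted. The test is then a plain graph search, and it is paid for by the contraction that follows.

Section 2 fixes the definitions. Section 3 reviews the earlier proofs and says what we take from them. Section 4 gives the filtering conditions, the algorithm and its data structure, with complete proofs. Section 5 concludes.

## 2 Graph Theory Definitions

Digraphs may have loops, and paths may have length zero. We write $G-x$ for $G$ without the node $x$. A *sink component* is a strongly connected component that no arc leaves. Every node reaches a sink component. Hence all nodes reach a set $Q$ if and only if $Q$ meets every sink component. The components can be computed in linear time [12].

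A *flow graph* is a digraph $H$ with a source $s$ that reaches every node. Our flow graphs have no loops and no arcs entering $s$. An arc $(u,v)$ is *useful* if $s$ reaches $u$ in $H-v$, and *useless* otherwise. In a rooted tree, every node is its own ancestor and its own descendant.

**Definition 1.** *A* tree partition *of a digraph is a set $P$ of arcs that contains exactly one arc leaving each node, and no circuit other than loops. Its* roots *are the nodes whose loop is in $P$.*

Following $P$ from any node leads to a root, so the number of trees is the number of roots.

An instance of the constraint has a set $V$ of $n$ nodes, an *envelope* $A_E$ of $m$ possible arcs, and a *kernel* $A_K\subseteq A_E$ of mandatory arcs. It also has an integer variable $L$, whose domain $dom(L)$ is any subset of $\{1,\dots,n\}$. A *solution* is a tree partition $P$ with $A_K\subseteq P\subseteq A_E$ whose number of roots is in $dom(L)$.

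**Definition 2.** *To enforce* generalized arc-consistency (GAC) *is to report failure if there is no solution. Otherwise, it is to replace $A_E$ by the union of the solutions, $A_K$ by their intersection, and $dom(L)$ by the set of their numbers of roots.*

Graphs are given by adjacency lists. Time is measured on the standard RAM with words of $\Theta(\log n)$ bits and constant-time arithmetic and bitwise operations.

## 3 The `tree` Constraint: Earlier Proofs

### 3.1 Filtering with Articulation Points and Dominators

Beldiceanu et al. [3] gave the feasibility condition, the bounds on $L$, and filtering rules based on strong articulation points. Fages and Lorca [6] observed that an arc $(x,y)$, $x\ne y$, must be removed when $x$ separates $y$ from all potential roots. They reverse the graph, add a source, and read these arcs off the dominator tree. We keep their criterion and their flow graph. We reprove both, together with the rules of [3] for $L$, in a form that allows holes in $dom(L)$.

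Useless arcs also arise in the enumeration of arborescences. The recent algorithm of Gawrychowski and Knapik [9] likewise obtains them from the dominator tree.

### 3.2 Linear-Time Dominator Algorithms

The algorithms of [1, 4] reach linear time by refining the Lengauer–Tarjan algorithm [10], which computes semidominators through minima on tree paths. The simplest alternative we know, and the closest work to ours, is that of Fraczak, Georgiadis, Miller and Tarjan [7]. Its only nontrivial data structure is the static tree set union of Gabow and Tarjan [8]. It combines two kinds of contraction and keeps sets of nodes that share an immediate dominator. Its proof must show that both kinds preserve the dominators of the remaining nodes, which for circuits requires adding auxiliary arcs.

Our ingredients come from this line of work. Bottom-up contraction of circuits along a depth-first tree is due to Tarjan [13, 14]. Counters of unprocessed incoming arcs, and a search for circuits that avoids nearest common ancestors, appear in [7]. Proposition 5 is the theorem of [8]. We prove it by their two-level method, with bit masks as in [2].

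Our contribution is the direct test in lines 7–8 of Algorithm 1. With it, no immediate dominator is computed, and no contraction has to preserve the dominator tree. The whole argument fits in one invariant, proved in Proposition 4.

## 4 A Linear Time Algorithm without Dominator Trees

We first dispose of the kernel. If two kernel arcs leave the same node, there is no solution. If exactly one does, we remove the other arcs leaving that node from $A_E$. This loses no solution, and every tree partition of the resulting digraph $G=(V,A_E)$ contains $A_K$.

Let $R$ be the set of *potential roots*, that is, the nodes with a loop in $G$. Let $R_0$ be the set of those that lie in sink components, and let $k$ be the number of sink components.

### 4.1 Feasibility and filtering conditions

A *witness* of an arc $(x,y)$ with $x\neq y$ is a potential root that $y$ reaches in $G-x$. The only witness of a loop $(x,x)$ is $x$.

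**Proposition 1.** *Let $Q\subseteq R$.*

1. *$G$ has a tree partition with root set $Q$ if and only if $Q$ meets every sink component.*
2. *Such a partition can be chosen to contain the arc $e=(x,y)$ if and only if, in addition, $Q$ contains a witness of $e$ and, when $x\ne y$, $x\notin Q$.*

*Proof.* In a tree partition every node reaches a root, so every sink component contains one. If the partition contains $(x,y)$ with $x\neq y$, then $x$ is not a root. Moreover, the path from $y$ to its root avoids $x$, since it would otherwise close a circuit. The case of a loop is immediate.

Conversely, choose the loops on $Q$. For part 2 with $x\ne y$, also choose $e$ and a simple path from $y$ to $Q$ in $G-x$, stopped at its first node in $Q$. Call a node *served* if a chosen arc leaves it. Every served node has one such arc and leads to $Q$ along chosen arcs. As all nodes reach $Q$ in $G$, some arc goes from an unserved node to a served one as long as unserved nodes remain. Choose such an arc and repeat. □

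Thus a tree partition exists if and only if $R$ meets every sink component. The possible numbers of trees are then the integers in $[k,|R|]$.

**Proposition 2.** *Suppose that $R$ meets every sink component, and let $e=(x,y)$ be an arc. If $e$ has no witness, it is in no tree partition. Otherwise, the numbers of trees of the partitions containing $e$ are exactly the integers in*

$$I(e)=[\,k+\varepsilon,\ |R|-\delta\,].$$

*Here $\varepsilon=0$ if $e$ has a witness in $R_0$, and $\varepsilon=1$ otherwise. Also, $\delta=1$ if $x\neq y$ and $x\in R$, and $\delta=0$ otherwise.*

*Proof.* The first claim follows from Proposition 1. For the second, let $R'=R\setminus\{x\}$ if $x\ne y$, and $R'=R$ otherwise. By Proposition 1, we want the sizes of the sets $Q\subseteq R'$ that meet every sink component and contain a witness.

The set $R'$ contains all witnesses. It also meets every sink component, because a sink component containing $x$ contains all witnesses of $e$. So $R'$ qualifies, and its size is $|R|-\delta$.

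A smallest qualifying set needs one node in each sink component. It needs one further node exactly when no witness lies in a sink component, so its size is $k+\varepsilon$. Adding the other nodes of $R'$ one at a time gives all intermediate sizes. □

### 4.2 Filtering Algorithm

It remains to decide which arcs have witnesses. We will reduce this to finding the useless arcs of a flow graph $H$, and we solve that problem first.

Let $T$ be a depth-first search tree of $H$ rooted at $s$, and let $T_v$ be the set of descendants of $v$. All nodes are initially *alive*. We use two operations:

- $\mathtt{delete}(r)$, for $r\ne s$, declares that $r$ is no longer alive. It changes neither $H$ nor $T$.
- $\mathtt{find}(x)$ returns the nearest alive ancestor of $x$.

The *block* of an alive node $r$ is $\{x:\mathtt{find}(x)=r\}$. It is a subtree of $T$ with top node $r$. Each alive node $r$ has a list $in[r]$, initially empty, and a counter $pending[r]$, initially its indegree.

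Algorithm 1 is started by `Visit`$(s)$. It scans the arcs in the same order as the search that produced $T$. We say that line 4 *files* an arc, and that lines 6–10 *close* $v$.

**Algorithm 1** `Visit`$(v)$: reporting the useless arcs

```
 1: record v as visited
 2: for all arcs (v,w):
 3:     if w is not visited then Visit(w)
 4:     r ← find(w); append (v,w) to in[r]; pending[r] ← pending[r] − 1
 5: if v = s then return
 6: build a digraph X by a backward search, starting from the single node v:
        for each node r of X (once) and each arc (a,b) in in[r],
        add the node find(a) if it is new, and add the arc (find(a), r)
 7: mark all nodes reachable in X − v from the nodes r ≠ v of X with pending[r] > 0
 8: for all (u,v) in in[v]: if find(u) is not marked then report (u,v)
 9: for all nodes r ≠ v of X: pending[v] ← pending[v] + pending[r]; delete(r)
10: empty in[v]
```

**Proposition 3.** *When $v$ is being closed, an arc with head in $T_v$ has been filed if and only if its tail is in $T_v$.*

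*Proof.* The nodes visited during the call `Visit`$(v)$ are those of $T_v$. The arcs filed during this call are exactly the arcs with tail in $T_v$. An arc filed before the call had its head visited before the call, so its head is not in $T_v$. □

**Proposition 4.** *On a flow graph $H$ with $N$ nodes and $M$ arcs, Algorithm 1 reports exactly the useless arcs. It performs $O(N+M)$ elementary steps and calls to `find` and `delete`.*

*Proof.* We show by induction that every deleted node is a proper descendant of a closed node, and that for every alive node $r$:

- (a) the block of $r$ induces a strongly connected subgraph of $H$;
- (b) $pending[r]$ counts the unfiled arcs with head in this block;
- (c) $in[r]$ holds only filed arcs with head in this block, and holds all of them whose tail is outside the block.

This is true initially, and filing an arc preserves it. Consider the closing of $v$. No ancestor of $v$ has been closed yet, so $v$ and its children are alive. Hence $\{v\}$ is a block and $T_v\setminus\{v\}$ is a union of blocks. By (c) and Proposition 3, the backward search stays in $T_v$.

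*The test is correct.* An arc $(u,v)$ with $u\notin T_v$ is useful, because the tree path to $u$ avoids $v$. It is not yet filed, so it is not reported. An arc $(u,v)$ with $u\in T_v$ is in $in[v]$, so $\mathtt{find}(u)$ is a node of $X-v$. We claim that this node is marked if and only if $s$ reaches $u$ in $H-v$.

Let $r$ be a node of $X-v$ with $pending[r]>0$. By (b) and Proposition 3, some arc enters its block from a node outside $T_v$. The tree path to that node avoids $v$. By (a), $s$ therefore reaches the whole block in $H-v$. Again by (a), this property passes from block to block along the arcs of $X-v$. So it holds for the block of every marked node.

Conversely, take a path from $s$ to $u$ in $H-v$, and let $(a,b)$ be its last arc with tail outside $T_v$. This arc is unfiled, so $pending[\mathtt{find}(b)]>0$. All later arcs lie within $T_v\setminus\{v\}$ and are filed. By (c), each of them either stays inside a block or is in the list of its head's block. Reading these arcs backwards from $u$, we see that line 6 finds all their blocks. They give a walk from $\mathtt{find}(b)$ to $\mathtt{find}(u)$ in $X-v$. Hence $\mathtt{find}(u)$ is marked.

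*The invariant is restored.* Let $U$ be the union of the blocks of the nodes of $X$. Let $r\ne v$ be a node of $X$, and let $p$ be its parent in $T$. The arc $(p,r)$ is filed and enters the block of $r$ from outside, so $\mathtt{find}(p)$ is in $X$. Thus $U$ is a subtree with top $v$. Line 9 deletes only proper descendants of $v$, makes $U$ the block of $v$, and changes no other block.

Within $U$, the node $v$ reaches every node by tree arcs. Every node reaches $v$ within $U$, by (a) and the construction of $X$. This gives (a), and adding the counters gives (b). A filed arc entering $U$ from outside would be in a list read in line 6, and its tail would then be in $U$. So there is no such arc, and (c) holds after line 10.

*The cost is linear.* Each arc is filed once. Closing $v$ costs a constant, plus a constant per arc in the lists read in line 6. Each of these lists is then emptied or its owner is deleted, so no arc is read in two closings. □

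Proposition 5 below executes the calls to `find` and `delete` in $O(N+M)$ total time. The main result follows.

**Theorem 1 (Fages and Lorca [6]).** *GAC for the `tree` constraint can be enforced in $O(n+m)$ worst-case time on a word RAM.*

*Proof.* Treat the kernel as above, and compute $R$, $R_0$ and $k$. Fail if some sink component has no potential root. Replace $dom(L)$ by $dom(L)\cap[k,|R|]$, and fail if this set is empty. By Proposition 1, this decides feasibility and leaves exactly the supported values of $L$.

For $Q=R$ and for $Q=R_0$, build $H_Q$ as follows. Reverse the non-loop arcs of $G$, drop the loops, and add a source $s$ with an arc to each node of $Q$. This is a flow graph, because $Q$ meets every sink component. By definition, an arc $(x,y)$ with $x\neq y$ has a witness in $Q$ if and only if $(y,x)$ is useful in $H_Q$. Two runs of Algorithm 1 therefore tell which arcs have a witness, and give their intervals $I(e)$. Loops need no computation.

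Keep an arc $e$ if and only if it has a witness and $I(e)$ meets $dom(L)$. There are at most four distinct intervals, so these tests take $O(n+m)$ time in total. By Proposition 2, the kept arcs form the union of the solutions.

Finally, every solution has exactly one arc leaving each node. A kept arc is thus in all solutions if and only if no other kept arc has the same tail. These arcs form the new kernel. □

*Remark 1.* A solution, if there is one, is also obtained in $O(n+m)$ time. Choose a set $Q\subseteq R$ of supported size that meets every sink component, and carry out the construction of Proposition 1 by a backward search from $Q$.

### 4.3 Implementation details

**Proposition 5 (Gabow and Tarjan [8]).** *Given a rooted tree with $N\geq2$ nodes, any sequence of $q$ calls to `find` and `delete`, the root never being deleted, can be executed on-line in $O(N+q)$ total time on a word RAM.*

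*Proof.* Let $\beta=\lceil\log_2N\rceil$. Working bottom-up, give each node the weight 1 plus the weights of its children that are not hubs. Make the node a *hub* if its weight is at least $\beta$ or if it is the root. The weights of distinct hubs count disjoint sets of nodes, so there are at most $1+N/\beta$ hubs. Removing the hubs leaves subtrees, called *pieces*, each with fewer than $\beta$ nodes.

For a non-root node $x$, let $up(x)$ be its nearest proper ancestor that is a hub. Let $local(x)$ be the first alive node on the path from $x$ to $up(x)$, with $up(x)$ excluded, or nil if there is none. For the root, $local$ returns the root.

*Computing $local$.* Number the nodes of each piece in preorder. Store one word per piece for the set of its alive nodes, and one word per non-hub for the set of its ancestors in its piece. For a non-hub $x$, $local(x)$ is given by the highest bit of the AND of these two words. That bit is read from a table with $2^{\beta-1}<N$ entries. For a hub, test the hub itself and then, if its parent is not a hub, use $local$ on the parent. A deletion clears one bit or the flag of one hub. Both operations take constant time after $O(N)$ preprocessing.

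*Skipping deleted paths.* Partition the hubs into classes, initially singletons. Each class has a top member, which is an ancestor of all its members. We maintain that the path from any member to the top, with the top excluded, has only deleted nodes. Each hub points to its class, so the top $top(h)$ of the class of $h$ is found in constant time. Then $\mathtt{find}(x)$ is:

```
if local(x) ≠ nil then return local(x)
h ← top(up(x))
while local(h) = nil:
    g ← top(up(h)); merge the classes of h and g, with top g; h ← g
return local(h)
```

At each test of the loop, the path from $x$ to $h$, with $h$ excluded, has only deleted nodes. So the answer is correct. When two classes are merged, the path from $h$ to $g$, with $g$ excluded, has only deleted nodes. So the property of the classes is maintained.

Each iteration merges two distinct classes, so there are fewer iterations in total than hubs. To merge, we relabel the members of the smaller class. A hub is then relabelled at most $\log_2N$ times, and all merges together cost $O((1+N/\beta)\log N)=O(N)$. □

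*Remark 2.* The blocks can instead be kept in an ordinary union-find structure [11]. This removes the word operations and the preliminary search for $T$, at the price of an inverse Ackermann factor. The implementation in [6] pays the same factor for the Lengauer–Tarjan algorithm.

## 5 Conclusion

Linear-time GAC for the `tree` constraint does not require a dominator tree. It follows from a description of the possible root sets, a contraction procedure that tests each node before merging it, and static tree set union. The same procedure finds the useless arcs of any flow graph in linear time on a word RAM, so it can also replace the dominator computation used for that purpose in [9]. We have not measured its speed in a solver such as Choco [5].

## References

1. S. Alstrup, D. Harel, P.W. Lauridsen, and M. Thorup. Dominators in linear time. *SIAM J. Comput.*, 28(6):2117–2132, 1999.
2. S. Alstrup, J.P. Secher, and M. Spork. Optimal on-line decremental connectivity in trees. *Inf. Process. Lett.*, 64(4):161–164, 1997.
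3. N. Beldiceanu, P. Flener, and X. Lorca. The tree constraint. In *CPAIOR'05*, volume 3524 of *LNCS*, pages 64–78, 2005.
4. A.L. Buchsbaum, L. Georgiadis, H. Kaplan, A. Rogers, R.E. Tarjan, and J.R. Westbrook. Linear-time algorithms for dominators and other path-evaluation problems. *SIAM J. Comput.*, 38(4):1533–1573, 2008.
5. Choco, an open-source Java library for constraint programming. Software.
6. J.-G. Fages and X. Lorca. Revisiting the `tree` constraint. In *CP'11*, pages 271–285, 2011.
7. W. Fraczak, L. Georgiadis, A. Miller, and R.E. Tarjan. Finding dominators via disjoint set union. *J. Discrete Algorithms*, 23:2–20, 2013. arXiv:1310.2118.
8. H.N. Gabow and R.E. Tarjan. A linear-time algorithm for a special case of disjoint set union. *J. Comput. Syst. Sci.*, 30(2):209–221, 1985.
9. P. Gawrychowski and M. Knapik. Enumerating all directed spanning trees in optimal time. arXiv:2603.11763, 2026.
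10. T. Lengauer and R.E. Tarjan. A fast algorithm for finding dominators in a flowgraph. *TOPLAS*, 1(1):121–141, 1979.
11. R.E. Tarjan. Efficiency of a good but not linear set union algorithm. *J. ACM*, 22(2):215–225, 1975.
12. R.E. Tarjan. Depth-first search and linear graph algorithms. *SIAM J. Comput.*, 1(2):146–160, 1972.
13. R.E. Tarjan. Testing flow graph reducibility. *J. Comput. Syst. Sci.*, 9(3):355–365, 1974.
14. R.E. Tarjan. Edge-disjoint spanning trees and depth-first search. *Acta Informatica*, 6(2):171–185, 1976.
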